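# Particle-preserving fermionic shadows with constant variance from logarithmically many control qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** West, Cerezo and Larocca showed that random orbital rotations estimate the fidelity of an $\eta$-particle, $n$-mode state with any Slater determinant with variance $O(\eta\log\eta)$. We show that the variance drops to a constant, for both fidelities and phase-sensitive overlaps, when $\lceil\frac12\log_2\eta\rceil$ ancilla qubits coherently select the rotation. The post-processing remains polynomial. One control qubit already gives variance $\eta^{1/4+o(1)}$, and $\lceil\log_2\eta\rceil+1$ give variance at most $4\|O\|_2^2$ for every observable on the $\eta$-particle space.

We also prove lower bounds for phase-sensitive overlaps. They cover single-copy protocols in which a $k$-level control selects orbital rotations, independently of the target and of outcomes on other copies. In this model, a constant sample cost requires $\log_2k\ge\frac12\log_2\eta-O(\sqrt{\log\eta})$. With a known reference determinant on separate modes, and feed-forward within each copy, the optimal number of copies at precision $\varepsilon$ is $\varepsilon^{-2}\eta^{(1/2-\kappa)^2/2+o(1)}$ for $2\le k=\eta^\kappa\le\sqrt\eta$.

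## I. Introduction

Classical shadows [2] let one measure a state first and decide later which of its properties to estimate. For fermions, an important example is the overlap with a Slater determinant. Quantum-classical Monte Carlo [3], for instance, needs many such overlaps and generates the determinants after the experiment has ended.

Existing protocols trade samples against classical computation. Global Clifford shadows have constant variance, but no efficient way is known to evaluate their estimators on a general determinant [3]. Matchgate shadows are efficient and have variance $O(\sqrt n\log n)$ [4]. For Low's particle-preserving shadows [5], Ref. [1] proved the bound $O(\eta\log\eta)$ for fidelities and showed that the standard estimator attains it. Later work obtained $O(\eta\log\eta)$ for complex overlaps [6], and $O(\eta)$ with $\eta$ extra modes [7].

The recent equatorial readout of Ref. [8] has constant variance on average over targets, but not in the worst case. Its Eq. (11) gives second moment $2+2^{\eta+1}$ when trial and target both equal $\prod_{j\le\eta}2^{-1/2}(a_{2j-1}^\dagger+a_{2j}^\dagger)|0\rangle$.

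Our first result achieves constant worst-case variance and polynomial post-processing together (Table I). We apply several random orbital rotations in superposition and build an estimator from their interference terms alone. No measurement channel has to be inverted.

Our second result determines how large the superposition must be. For phase-sensitive overlaps, in the model of Section II, the threshold for constant cost is $\eta^{1/2+o(1)}$ branches. Below the threshold we find the exact exponent for our protocol. When the reference determinant is known, we find the optimal exponent over the whole model.

| Protocol | Control qubits | Worst-case variance bound |
|---|---|---|
| Ref. [4] | 0 | $O(\sqrt n\log n)$ |
| Refs. [1, 6] | 0 | $O(\eta\log\eta)$ |
| Ref. [7] | 0 | $O(\eta)$ |
| This work | 1 | $\eta^{1/4+o(1)}$ |
| This work | $\lceil\frac12\log_2\eta\rceil$ | $O(1)$ |

*Table I. Estimation of Slater overlaps with polynomial post-processing.*

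## II. Preliminaries

Throughout, $2\le\eta\le n/2$, $\mathcal H_\eta=\Lambda^\eta\mathbb C^n$, $D=\binom n\eta$ and $\ell=\log\eta$. The positive constants $c,C$ and those in $O(\cdot)$ are absolute. The norm $\|\cdot\|_2$ is the Hilbert–Schmidt norm on $\mathcal H_\eta$.

An *orbital rotation* is a unitary $U(u)=\Lambda^\eta u$. A *random Slater vector* is $v=\sqrt D\,U(u)|R\rangle$, where $u$ is Haar random and $R=\{1,\dots,\eta\}$. By irreducibility, $\mathbb E|v\rangle\langle v|=\mathbb 1$. We write
$$\rho(v)=\langle v|\rho|v\rangle,\qquad \sigma_\phi(v)=|\langle v|\phi\rangle|^2 .$$
The law of $\sigma=\sigma_\phi(v)$ is the same for all Slater determinants $\phi$.

Our targets are the overlaps $\langle\phi|\rho|\chi\rangle$ for Slater determinants $\phi,\chi$. The case $\phi=\chi$ is the fidelity studied in Ref. [1]. To *estimate* a target means to return it within $\varepsilon$ with probability at least $2/3$. An unbiased estimator with second moment at most $V$ does so from $\lceil3V/\varepsilon^2\rceil$ copies.

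**The model.** A *$k$-branch measurement* draws a classical seed and prepares a $k$-level control in any pure state. It may append modes in a Slater state. It then applies a finite sequence of controlled rotations $\sum_i|i\rangle\langle i|\otimes U(u_i)$ and single-mode occupation measurements, with feed-forward allowed. Finally it reads all the modes and measures the control arbitrarily.

Let $y$ record the seed and the mode outcomes, and let $b$ be the control outcome. The effects satisfy
$$\sum_bE_{y,b}=\sum_{i=1}^k|x_{y,i}\rangle\langle x_{y,i}|,\tag{1}$$
where each $x_{y,i}$ is a multiple of a Slater determinant. Indeed, summing over $b$ dephases the control, and every operation within a branch preserves decomposable vectors.

A *$k$-branch protocol* applies such a measurement to each copy. The measurements may differ and share seeds, but they depend neither on the target nor on outcomes from other copies. Post-processing is unrestricted. The protocol of Ref. [1] has $k=1$.

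Our bounds involve
$$\kappa=\min\Big\{\frac12,\frac{\log k}{\log\eta}\Big\},\qquad \omega=\eta^{(1/2-\kappa)^2/2}.\tag{2}$$

**The protocol $\mathcal P_t$.** Let $t\ge1$ and $k=2^t$, and label the branches by $i\in\{0,1\}^t$.

1. Draw $2t$ independent Haar unitaries $u_{r,0},u_{r,1}\in U(n)$ and $k$ independent uniform phases $\theta_i$.
2. Prepare $t$ qubits in the state $k^{-1/2}\sum_ie^{\mathrm i\theta_i}|i\rangle$.
3. For $r=1,\dots,t$, apply $U(u_{r,0})$ or $U(u_{r,1})$, controlled on qubit $r$.
4. Measure the qubits in the $X$ basis, obtaining $b$, and the modes in the occupation basis, obtaining $Z$.

Branch $i$ applies $U_i=U(u_{t,i_t}\cdots u_{1,i_1})$. We record the vectors
$$v_i=\sqrt D\,(-1)^{i\cdot b}e^{-\mathrm i\theta_i}U_i^\dagger|Z\rangle .$$
Every outcome is used.

## III. Results

We begin with arbitrary observables.

**Theorem 1.** *Run $\mathcal P_t$ on any state $\rho$, and let $O$ be any operator on $\mathcal H_\eta$.*

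*(a) The estimator*
$$\hat o=\frac1{k-1}\sum_{i\ne j}\langle v_i|O|v_j\rangle$$
*is unbiased for $\operatorname{Tr}\rho O$, and*
$$\mathbb E_\rho|\hat o|^2\le\Big(3+\frac{2\eta-1}{k-1}\Big)\|O\|_2^2 .$$

*(b) If $k\ge\sqrt\eta\,e^{C\sqrt\ell}$, there is an unbiased estimator, not necessarily efficient, with second moment at most $20\|O\|_2^2$.*

*Proof sketch.* The random phases remove every term of the second moment that involves more than three branches. Terms with three distinct branches factorize and contribute at most $3\|O\|_2^2$. The remaining terms involve the fourth moment of a Slater amplitude, which is at most $\eta+1$, and they have weight $O(1/k)$. For (b) we truncate large amplitudes and correct the bias iteratively. The full proof is in Appendix A.

For Slater targets, symmetry lets us truncate without introducing bias.

**Theorem 2.** *For all Slater determinants $\phi,\chi$, the protocol $\mathcal P_t$ has an unbiased estimator of $\langle\phi|\rho|\chi\rangle$ whose second moment, for every $\rho$, is at most $\omega^2e^{C\sqrt\ell}$. If $k\ge\sqrt\eta$, it is at most $C$.*

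The scale $\sqrt\eta$ arises as follows. Under the law weighted by $\sigma$, the variable $\log\sigma$ is asymptotically normal with mean $\ell/2$. About half of the signal therefore survives if we discard all branches with $\sigma>\sqrt\eta$. For smaller $k$ we must also control every Johnson shell around the target, which we do in Appendix B.

The next theorem shows in what sense these bounds are tight.

**Theorem 3.** *Let $\varepsilon\le1/20$. Suppose that $N$ copies suffice to estimate $\langle\phi|\rho|\chi\rangle$ for each state $\rho$ and each pair of Slater determinants $\phi,\chi$.*

*(a) For any $k$-branch protocol, $N\ge c\,\varepsilon^{-2}\max\{\omega,\ \eta^{1/4}/k\}$.*

*(b) For $\mathcal P_t$ with any post-processing, $N\ge c\,\varepsilon^{-2}\omega^2$.*

*(c) Suppose instead that each copy passes through a circuit chosen independently of the target and of all outcomes. The circuit consists of orbital rotations, arbitrary unitaries on ancilla qubits, and at most $t$ qubit-controlled orbital rotations. It ends with an occupation readout and any measurement of the ancillas. Then $N\ge c\,\varepsilon^{-2}4^{-t}\eta^{1/4}$.*

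Thus, for this task, the exponent $1/4$ is optimal among $k$-branch protocols for every fixed $k\ge2$. Constant cost forces $\omega=O(1)$, that is,
$$\log_2k\ge\tfrac12\log_2\eta-O(\sqrt{\log\eta}).$$
By Theorem 1(b), $\frac12\log_2\eta\pm O(\sqrt{\log\eta})$ is also the threshold for variance $O(\|O\|_2^2)$ on all observables. By part (c), reusing the ancillas in such circuits cannot reduce the number of controlled rotations below order $\log\eta$.

The Slater estimators are also efficient to compute.

**Theorem 4.** *After $O(kn^2\eta)$ target-independent arithmetic operations per shot, the estimator of Theorem 2 costs $O(kn\eta^2)$ per shot and target, given a normalizing constant that depends only on $n,\eta,k$. The same cost holds for Theorem 1(a) with $O=|\chi\rangle\langle\phi|$ and $\phi,\chi$ Slater determinants, where no such constant is needed.*

Constant variance therefore costs $O(n\eta^{5/2})$ per shot and target, compared with $O(n\eta^2)$ in Ref. [1].

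Finally we consider the setting of Refs. [5, 7], in which a known reference $\chi$ fills $\eta$ additional modes. For the input $(\chi+\psi)/\sqrt2$ with $\psi\in\mathcal H_\eta$, the target is the complex amplitude $\langle\phi|\psi\rangle/2$. Here we obtain the whole trade-off.

**Theorem 5.** *Let $k\ge2$ and $\varepsilon\le1/20$. Let $N_k$ be the least number of copies with which a $k$-branch protocol that knows $\chi$ estimates $\langle\phi|\rho|\chi\rangle$, for each $\eta$-particle state $\rho$ on the $n+\eta$ modes and each Slater determinant $\phi\in\mathcal H_\eta$. Then*
$$c\,\varepsilon^{-2}\omega\le N_k\le\varepsilon^{-2}\omega\,e^{C\sqrt\ell}.$$
*If $k\ge\sqrt\eta$, then $N_k=\Theta(\varepsilon^{-2})$. The lower bound holds already for inputs $(\chi+\psi)/\sqrt2$ with $\psi$ a Slater determinant.*

Theorems 3 and 5 are proved in Appendix C.

## IV. Discussion

The $\eta\log\eta$ of Ref. [1] can be removed entirely at a logarithmic overhead in gates. Diagonalizing $u_{r,0}^\dagger u_{r,1}$ turns each layer of $\mathcal P_t$ into two ordinary rotations and $n$ controlled phases. The whole circuit uses $O(tn^2+k)$ two-qubit gates.

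The construction also applies to matchgates. Lemma 1 below holds for any irreducible representation of a compact group. For Gaussian states of fixed parity, $\mathbb E(|v\rangle\langle v|)^{\otimes2}$ is a multiple of the projector onto an irreducible space of dimension $\frac12\binom{2n}n$. The multiple is $4^n/(2\binom{2n}n)\le\sqrt n$. The proof of Theorem 1(a) then gives second moment at most $(3+2\sqrt n/(k-1))\|O\|_2^2$ on that sector.

Our circuit is the standard one for a linear combination of unitaries [9]. Such circuits and Hadamard tests have been combined with shadows before [10, 11]. There the controlled unitaries define the quantity to be estimated, while here they define the measurement. The use of a reference with flat outcome amplitudes in Theorem 5 also appears in Ref. [8]. Another route to Haar-like variance is to dope matchgate circuits until they form designs [12], but general simulation methods are exponential in the extensive number of dopants. Each of our effect vectors is a sum of only $k$ determinants. The threshold $\sqrt\eta\asymp\exp\mathbb E[\sigma\log\sigma]$ parallels the sample-size threshold for importance sampling [13].

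Our results have three limitations.

- The lower bounds use phase-sensitive targets. We do not prove them for fidelities alone, for adaptivity between copies, or for measurements outside the stated models, such as those of Refs. [2, 8].
- For two unknown determinants and $0<\kappa<1/2$, a gap remains between Theorems 2 and 3(a).
- Theorem 1 uses the many-body norm, so it does not improve the few-body bounds of Refs. [1, 14]. Those bounds can be retained by interleaving ordinary shots.

## Appendix A: Moments of interference estimators

In this appendix we prove Theorem 1. Put $\bar v=k^{-1/2}\sum_iv_i$. Given the seed, the outcome $(b,Z)$ has probability $\rho(\bar v)/(kD)$. Hence every function $X$ of the record satisfies
$$\mathbb E_\rho X=\mathbb E[\rho(\bar v)X],\tag{A1}$$
where on the right $(b,Z)$ is uniform and independent of the seed.

Under $\mathbb E$, the joint law of the $v_i$ is invariant under separate phase changes. Moreover, any three of them are independent random Slater vectors, by the argument used for tabulation hashing [15]. Three distinct binary strings have a position at which one differs from both others. The corresponding $U_i$ contains a Haar factor absent from the other two, so it is Haar random conditionally on them. The same argument separates any pair.

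Below, $v$ and $v'$ are independent random Slater vectors.

**Lemma 1.** *Let $K$ be a bounded function with $K(e^{\mathrm i\theta}v,e^{\mathrm i\theta'}v')=e^{\mathrm i(\theta'-\theta)}K(v,v')$. Set*
$$O=\mathbb E\big[K(v,v')|v\rangle\langle v'|\big],\quad S=\mathbb E|K|^2,\quad B=\mathbb E\big[(\rho(v)+\rho(v'))|K|^2\big].$$
*Then $X=(k-1)^{-1}\sum_{i\ne j}K(v_i,v_j)$ satisfies*
$$\mathbb E_\rho X=\operatorname{Tr}\rho O,\qquad \mathbb E_\rho|X|^2\le\frac{3(k-2)S+B}{k-1}.$$

*Proof.* In (A1), the phase average pairs $K(v_i,v_j)$ only with $\langle v_j|\rho|v_i\rangle/k$. There are $k(k-1)$ ordered pairs, which gives the mean.

For the second moment,
$$\mathbb E_\rho|X|^2=\frac1{k(k-1)^2}\sum_{g,h}\sum_{i\ne j}\sum_{l\ne m}\mathbb E\Big[\langle v_g|\rho|v_h\rangle K(v_i,v_j)\overline{K(v_l,v_m)}\Big].$$
A term vanishes unless $\{g,i,m\}=\{h,j,l\}$ as multisets. Each remaining term involves two or three branches, and these are independent.

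Suppose first that $g,i,m$ are distinct. Then $(h,j,l)$ is one of $(g,m,i)$, $(i,m,g)$ and $(m,g,i)$. The first choice gives $S$. The second gives $\mathbb E_{v'}\langle z|\rho|z\rangle$, where $z=\mathbb E_v[K(v,v')v]$. By Cauchy–Schwarz and $\mathbb E|v\rangle\langle v|=\mathbb 1$, we have $\|z\|^2\le\mathbb E_v|K|^2$, so this term is at most $S$. The third choice is the same with the arguments exchanged. There are $k(k-1)(k-2)$ such triples.

Suppose next that the multiset is $\{p,p,q\}$ with $p\neq q$. Exactly two of the six indices equal $q$. One lies in $(i,j)$ and the other in $(l,m)$. Hence $g=h=p$, and the multiset condition gives $(l,m)=(i,j)$. The two orders of $(i,j)$ together contribute $B$. There are $k(k-1)$ choices of $(p,q)$, and adding the two cases proves the bound. ∎

We next describe the law of $\sigma$. Fix orthonormal orbitals $\phi_1,\dots,\phi_\eta$ of $\phi$, and let $P_v$ project onto the orbitals of $v$. Let $d_r$ be the leading $r\times r$ minor of the matrix $(\langle\phi_i|P_v|\phi_j\rangle)$, with $d_0=1$. We number the *pivots* of this matrix backwards:
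$$\xi_j=d_{\eta-j+1}/d_{\eta-j},\qquad Y_j=\frac{n-\eta+j}{j}\,\xi_j .$$
Then $\sigma=Dd_\eta=\prod_jY_j$.

The first part of the next lemma is classical. The second is a Wehrl-type inequality, due for integer $p$ to Sugita [16].

**Lemma 2.** *The $\xi_j$ are independent with laws $\mathrm{Beta}(j,n-\eta)$. For every state $\rho$ and $p\ge1$, we have $\mathbb E\rho(v)^p\le\mathbb E\sigma^p$. In particular, $\mathbb E\rho(v)^2\le\eta+1$.*

*Proof.* By convexity we may take $\rho=|\psi\rangle\langle\psi|$. Write $v=\sqrt D\,e_1\wedge\dots\wedge e_\eta$ for a Haar-random orthonormal frame. In terms of annihilation operators,
$$\rho(v)=D\|a(e_\eta)\cdots a(e_1)\psi\|^2 .$$
When $j$ particles remain, they occupy the $n-\eta+j$ modes orthogonal to the orbitals already used. The next orbital $e$ is a uniform unit vector in that space. It multiplies the squared norm by $\langle e|\gamma|e\rangle$, where $\gamma$ is the one-body density matrix of the current normalized state.

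If $\psi$ is a Slater determinant, $\gamma$ is a rank-$j$ projector. The factor is then $\mathrm{Beta}(j,n-\eta)$, independently of the past. The product of the first $r$ factors is $\det(\langle e_i|P_\psi|e_j\rangle)_{i,j\le r}$. By unitary invariance we may instead fix the frame and randomize $\psi$, which proves the first claim.

In general $0\le\gamma\le\mathbb 1$ and $\operatorname{Tr}\gamma=j$, so $\gamma$ is a convex combination of rank-$j$ projectors. By Jensen's inequality, the conditional $p$th moment of the factor is at most $\mathbb E\xi_j^p$. Multiplying these bounds proves the second claim. Finally, $\mathbb EY_j^2\le(j+1)/j$, and this product telescopes. ∎

We record some consequences. Put $g_x(p)=\log\Gamma(x+p)-\log\Gamma(x)-p\log x$, so that
$$\log\mathbb EY_j^p=g_j(p)-g_{n-\eta+j}(p).$$
We have $g_x(0)=g_x(1)=0$, and $g_x''(p)=x^{-1}+O(x^{-2})$ for $x\ge1$ and $0\le p\le2$. Interpolation gives
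$$g_x(p)=\tfrac12p(p-1)\big(x^{-1}+O(x^{-2})\big),\qquad g_x'(p)=(p-\tfrac12)x^{-1}+O(x^{-2}).\tag{A2}$$
Since $\sum_j(n-\eta+j)^{-1}\le1$, it follows that, uniformly in $n$,
$$\log\mathbb E\sigma^p=\tfrac12p(p-1)(\ell+O(1))\qquad(0\le p\le2).\tag{A3}$$
In particular,
$$\mathbb E\sqrt\sigma=\Theta(\eta^{-1/8}),\qquad k^{1-p}\,\mathbb E\sigma^p=\Theta(1/\omega)\ \text{ for }p=\tfrac12+\kappa.\tag{A4}$$

*Proof of Theorem 1.* (a) Take $K=\langle v|O|v'\rangle$. Then $S=\|O\|_2^2$. Cauchy–Schwarz and Lemma 2 give
$$B=\mathbb E\big[\rho(v)\langle v|(OO^\dagger+O^\dagger O)|v\rangle\big]\le2(\eta+1)\|O\|_2^2 .$$
The claim follows from Lemma 1.

(b) We adapt the iterated truncation of Ref. [17]. Let $L=\sqrt\eta\,e^{C'\sqrt\ell}$ and $\delta=1/(2\sqrt\ell)$. For every state $\varrho$, Lemma 2 and (A3) give
$$\mathbb E\big[\varrho(v)\mathbf 1_{\varrho(v)>L}\big]\le L^{-\delta}\,\mathbb E\sigma^{1+\delta}=e^{-C'/2+O(1)}\le\tfrac1{16},$$
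provided $C'$ is large enough. Choose $C$ so that $k-1\ge L$.

Normalize $\|O\|_2=1$. Let $w$ and $w'$ be the indicators of $\langle v|OO^\dagger|v\rangle\le L$ and $\langle v|O^\dagger O|v\rangle\le L$. Put $Q=\mathbb E[w|v\rangle\langle v|]$ and $Q'=\mathbb E[w'|v\rangle\langle v|]$. Since $0\le Q\le\mathbb 1$,
$$\|(\mathbb 1-Q)O\|_2^2\le\operatorname{Tr}[(\mathbb 1-Q)OO^\dagger]\le\tfrac1{16}.$$
The same bound holds for $O(\mathbb 1-Q')$, so $\|O-QOQ'\|_2\le1/2$.

The kernel $w(v)\langle v|O|v'\rangle w'(v')$ represents $QOQ'$ and has $S\le1$ and $B\le2L$. Its estimator therefore has second moment at most $5$. Repeat the construction on the residual $O-QOQ'$, and continue in this way. The residual norms decrease at least by half at each step, so the sum of the estimators converges uniformly and is unbiased. Its root second moment is at most $\sqrt5\sum_{r\ge0}2^{-r}=\sqrt{20}$. ∎

## Appendix B: Truncated amplitudes and Johnson shells

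In this appendix we prove Theorems 2 and 4. Choose coordinates in which $\phi=|R\rangle$. For $0\le s\le\eta$, let $\pi_s$ be the maximally mixed state on the Johnson shell spanned by the $|Z\rangle$ with $|Z\setminus R|=s$. These shells are pairwise inequivalent irreducible representations of $U(\eta)\times U(n-\eta)$ [1, Appendix A]. Twirling any state by this group therefore gives a mixture of the $\pi_s$.

Define
$$M_s=\prod_{j>s}Y_j ,$$
so that $M_0=\sigma=\pi_0(v)$. The next lemma lets us control $\pi_s(v)$ through $M_s$.

**Lemma 3.** *For $0<p\le1$ and $0\le s\le\eta$,*
$$\mathbb E\big[\pi_s(v)\,\sigma^p/M_s\big]\le2\,\mathbb E\sigma^p .$$

*Proof.* For exponents $\lambda_j>-1$, put
$$m_s=\mathbb E\Big[\pi_s(v)\prod_j\xi_j^{\lambda_j}\Big],\qquad F(x)=\prod_j(x+j+\lambda_j).$$
Let $\Delta$ be the forward difference in $x$. We first prove
$$\frac{m_s}{m_0}=\frac{\Delta^sF(0)}{\binom\eta sF(0)}.\tag{B1}$$

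Let $G$ be an $\eta\times n$ standard complex Gaussian matrix. Write $G=\Sigma^{1/2}V$ with $\Sigma=GG^\dagger$. The matrix $V$ has Haar-random orthonormal rows and is independent of $\Sigma$, so we may take $P_v=V^\dagger V$.

Let subscripts select columns, and put $W=G_R^\dagger G_R$. Factor $V_R=QT$ with $Q$ unitary and $T$ upper triangular. Then $W=T^\dagger(Q^\dagger\Sigma Q)T$. The pivots of $W$ are thus $\zeta_j=\xi_j\gamma_j$, where the $\gamma_j$ are the pivots of $Q^\dagger\Sigma Q$. By unitary invariance of $\Sigma$, the $\gamma_j$ are independent of $V$. Also,
$$|\det G_Z|^2=D^{-1}|\langle v|Z\rangle|^2\prod_j\gamma_j .$$
Hence, up to a factor independent of $s$, the number $m_s$ is the average over the shell of $\mathbb E[|\det G_Z|^2\prod_j\zeta_j^{\lambda_j}]$.

Integrating the $s$ columns outside $R$ replaces $|\det G_Z|^2$ by $s!\det W_{Z\cap R,Z\cap R}$. Therefore
$$m_s\propto\binom\eta s^{-1}\mathbb E\Big[s!\,e_{\eta-s}(W)\prod_j\zeta_j^{\lambda_j}\Big],\tag{B2}$$
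where $e_r(W)$ is the sum of the principal $r\times r$ minors.

The complex Bartlett decomposition [18] states that $W=H^\dagger H$, where $H$ is upper triangular with independent entries. Its squared diagonal entries are the $\zeta_j\sim\mathrm{Gamma}(j)$, and its entries above the diagonal are standard complex Gaussians. By Cauchy–Binet, $e_{\eta-s}(W)$ is the sum of the squared moduli of all minors of $H$ of size $\eta-s$.

Averaging over the off-diagonal entries removes the cross terms. What remains is a sum over placements of $\eta-s$ nonattacking rooks on or above the diagonal. A diagonal rook has weight $\zeta_j$, and every other rook has weight one. Suppose the diagonal rooks occupy a set $I$. Joining $i$ to $j$ for each other rook $(i,j)$ partitions the complement of $I$ into $s$ increasing chains, and each partition into $s$ blocks occurs once. An $m$-element set has $\Delta^sx^m|_{x=0}/s!$ such partitions. Hence
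$$\mathbb E[s!\,e_{\eta-s}(W)\mid\zeta]=\Delta^s\prod_j(x+\zeta_j)\Big|_{x=0}.$$
Since $\mathbb E[\zeta_j^{\lambda}(x+\zeta_j)]=(x+j+\lambda)\,\mathbb E\zeta_j^\lambda$, substitution into (B2) proves (B1).

Now take $\lambda_j=p$ for $j\le s$ and $\lambda_j=p-1$ for $j>s$. In terms of rising factorials,
$$F(x)=(x+p+s)(x+p+1)_{\eta-1}=(x+p)_\eta+s(x+p+1)_{\eta-1}.$$
Using $\Delta(x)_m=m(x+1)_{m-1}$, we obtain
$$\frac{m_s}{m_0}=\frac{s!}{(p+1)_s}\Big(1+\frac{s(\eta-s)}{\eta(p+s)}\Big)\le\frac{2\,s!}{(p+1)_s}.$$
The expectation in the lemma equals $(m_s/m_0)\,\mathbb E[\sigma^{p+1}/M_s]$. By Lemma 2,
$$\frac{\mathbb E[\sigma^{p+1}/M_s]}{\mathbb E\sigma^p}=\prod_{j\le s}\frac{j+p}{j}\cdot\frac{n-\eta+j}{n-\eta+j+p}\le\frac{(p+1)_s}{s!}.$$
Multiplying the last two bounds completes the proof. ∎

**Lemma 4.** *For every Slater determinant $\phi$ and every $k\ge2$, there is a bounded function $f_\phi$ with*
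$$f_\phi(e^{\mathrm i\theta}v)=e^{-\mathrm i\theta}f_\phi(v),\qquad \mathbb E_v[f_\phi(v)v]=\phi,$$
*such that, for every state $\rho$,*
$$\mathbb E_v|f_\phi|^2\le A,\qquad \mathbb E\big[\rho(v)|f_\phi|^2\big]\le kA .$$
*Here $A=\omega e^{C\sqrt\ell}$, and one may take $A=C$ if $k\ge\sqrt\eta$. The function may depend on an independent Haar-random orbital basis of $\phi$. Only the last inequality requires averaging over that basis.*

*Proof.* Let $w$ be the indicator of an event determined by the pivots. Set
$$\nu=\mathbb E[\sigma w],\qquad f_\phi=w\,\langle v|\phi\rangle/\nu .$$
Extend the orbitals of $\phi$ to a basis of $\mathbb C^n$. The operator $\mathbb E_v[w|v\rangle\langle v|]$ commutes with every rotation that is diagonal in this basis. It is therefore diagonal in the corresponding occupation basis, and its eigenvalue on $\phi$ is $\nu$. This gives $\mathbb E_v[f_\phi v]=\phi$ and $\mathbb E_v|f_\phi|^2=1/\nu$.

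Let $\mathbb P_p$ be the law with density $\sigma^p/\mathbb E\sigma^p$.

*Case $k\ge\sqrt\eta$.* Take $w=\mathbf 1_{\sigma\le\sqrt\eta}$. Then $\mathbb E[\rho(v)|f_\phi|^2]\le\sqrt\eta/\nu^2$. By (A3), under $\mathbb P_1$ the moment generating function of $(\log\sigma-\ell/2)/\sqrt\ell$ tends to $e^{x^2/2}$ as $\eta\to\infty$, uniformly in $n$. Thus $\nu\to1/2$, which proves the claim for all $\eta$ above an absolute constant. For the remaining $\eta$, take $w=1$ and use Lemma 2.

*Case $k<\sqrt\eta$.* We impose a barrier on all the partial products, as is standard for branching processes [19]. Let $p=\frac12+\kappa$. Under $\mathbb P_p$ the $\log Y_j$ are independent, with total variance at most $\ell+O(1)$. By (A2), $\log M_s$ has mean
$$\kappa\sum_{j>s}1/j+O(1).$$
This is at most $\log k+O(1)$, and it equals $\log k+O(1)$ when $s=0$.

By Kolmogorov's maximal inequality, there is a $d=O(\sqrt\ell)$ such that, with $\mathbb P_p$-probability at least $1/2$,
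$$\max_sM_s\le L:=ke^d\qquad\text{and}\qquad\sigma\ge ke^{-d}.$$
Let $w$ be the indicator of the first condition. By (A4),
$$\nu\ge\tfrac12(ke^{-d})^{1-p}\,\mathbb E\sigma^p\ge\omega^{-1}e^{-O(\sqrt\ell)}.$$

The function $\sigma w$ is invariant under $U(n-\eta)$. Averaging over the orbital basis therefore replaces $\rho$ by a mixture of the $\pi_s$. For each $s$ we have $\sigma w\le L^{2-p}\sigma^p/M_s$. Lemma 3 and (A4) now give
$$\mathbb E\big[\rho(v)|f_\phi|^2\big]\le2L^{2-p}\,\mathbb E\sigma^p/\nu^2\le k\omega e^{O(\sqrt\ell)}.\qquad∎$$

*Proof of Theorem 2.* Condition on the orbital bases and apply Lemma 1 to $K(v,v')=f_\chi(v)\overline{f_\phi(v')}$, which represents $|\chi\rangle\langle\phi|$. We have $S\le A^2$, and the average of $B$ over the bases is at most $2kA^2$. The second moment is therefore at most $7A^2$. The bases are drawn afresh for each shot, during post-processing. ∎

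*Proof of Theorem 4.* The rows $Z$ of all the products $u_{t,i_t}\cdots u_{1,i_1}$ can be computed along a binary tree. This takes fewer than $2k$ multiplications of an $\eta\times n$ matrix by an $n\times n$ matrix.

For each branch, multiply these rows by the orbital matrix of the target, at cost $O(n\eta^2)$. The determinant and QR decomposition of the result give the amplitude and the pivots in $O(\eta^3)$ operations. The sum over pairs costs $O(k)$, because
$$\sum_{i\ne j}z_i\bar z_j'=\Big(\sum_iz_i\Big)\Big(\sum_j\bar z_j'\Big)-\sum_iz_i\bar z_i'.$$
The constant $\nu$ is the probability that $w=1$ for independent pivots $\xi_j\sim\mathrm{Beta}(j+1,n-\eta)$. It depends only on $n,\eta,k$. ∎

## Appendix C: Lower bounds and the known-reference problem

We use Le Cam's two-point method. If two inputs have targets more than $2\varepsilon$ apart, a successful protocol gives them outcome laws at total variation distance at least $1/3$. Their squared Hellinger distance $\sum(\sqrt{P_+}-\sqrt{P_-})^2$ is then at least $1/9$. Given the seeds, the copies are independent, so this quantity is at most the sum of its single-copy values. Sums over outcomes below include the average over the seed.

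For an effect $E$, write
$$\alpha=\langle\phi|E|\phi\rangle,\qquad\beta=\langle\chi|E|\chi\rangle .$$
Let $\alpha_y$ and $\beta_y$ be their sums over the control outcome $b$.

**Lemma 5.** *Fix a $k$-branch measurement on $\mathcal H_\eta$, or on the $\eta$-particle space of a larger set of modes. Let $\phi\in\mathcal H_\eta$ be a Haar-random Slater determinant.*

*(i) For every fixed unit vector $\chi$, we have $\mathbb E\sum_y\min(\alpha_y,\beta_y)\le C/\omega$.*

*(ii) If $\chi$ is an independent copy of $\phi$, this expectation is also at most $Ck\eta^{-1/4}$.*

*Proof.* The projection of each $x_{y,i}$ in (1) onto $\mathcal H_\eta$ is decomposable. Hence $|\langle x_{y,i}|\phi\rangle|^2$ has the law of $q_{y,i}\sigma$ for some $q_{y,i}\ge0$. The numbers $q_y=\sum_iq_{y,i}=\mathbb E\alpha_y$ sum to one. For $0<p\le1$, subadditivity and concavity of $x^p$ give
$$\mathbb E\alpha_y^p\le\sum_iq_{y,i}^p\,\mathbb E\sigma^p\le q_y^p\,k^{1-p}\,\mathbb E\sigma^p.\tag{C1}$$

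For (i), take $p=\frac12+\kappa$ and use $\min(\alpha_y,\beta_y)\le\alpha_y^p\beta_y^{1-p}$. Hölder's inequality gives $\sum_yq_y^p\beta_y^{1-p}\le1$, and (A4) finishes the proof.

For (ii), use $\min(\alpha_y,\beta_y)\le\sqrt{\alpha_y\beta_y}$. Apply (C1) with $p=1/2$ to both independent factors, and then use (A4). ∎

*Proof of Theorem 3.* Draw $\phi$ and $\chi$ as independent Haar-random Slater determinants. Adjust the phase of $\phi$ so that $z=\langle\chi|\phi\rangle\ge0$. Since $\mathbb Ez^2=1/D\le1/6$, we have $z^2\le1/2$ with probability at least $2/3$.

Let $\sin\vartheta=19\varepsilon$ and define
$$\psi_\pm=\tfrac13(\chi+e^{\pm\mathrm i\vartheta}\phi),\qquad \rho_\pm=|\psi_\pm\rangle\langle\psi_\pm|+r\,\mathbb 1/D .$$
The two vectors have the same norm, so a single $r\ge5/9$ normalizes both states. The targets differ in modulus by $\frac29(1-z^2)\sin\vartheta$. This exceeds $2\varepsilon$ when $z^2\le1/2$.

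An effect $E$ has probabilities $P_\pm=\|E^{1/2}\psi_\pm\|^2+r\tau$, where $\tau=\operatorname{Tr}E/D$. Up to a global phase, the factor $e^{\pm\mathrm i\vartheta}$ can be moved from $\phi$ to $\chi$. The triangle inequality therefore gives
$$|\sqrt{P_+}-\sqrt{P_-}|\le\tfrac23\sin\vartheta\,\sqrt{\min(\alpha,\beta)}.$$
We also have $|P_+-P_-|\le\frac49\sin\vartheta\sqrt{\alpha\beta}$ and $P_\pm\ge r\tau$. The single-copy squared Hellinger distance is thus at most $J\sin^2\vartheta$, where
$$J=\sum_{E\neq0}\min(\alpha,\beta,\alpha\beta/\tau).$$
Averaging the two-point bound over $\phi,\chi$ yields
$$\sum_{\text{copies}}\mathbb EJ\ge c\,\varepsilon^{-2}.\tag{C2}$$

(a) We have $J\le\sum_y\min(\alpha_y,\beta_y)$. Combine (C2) with both parts of Lemma 5.

(b) For $\mathcal P_t$, the quantity $J$ is the mean of $\min(\alpha,\beta,\alpha\beta/\tau)$ under the unweighted law in (A1), where now
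$$\alpha=\sigma_\phi(\bar v),\qquad\beta=\sigma_\chi(\bar v),\qquad\tau=\|\bar v\|^2/D .$$
The phase average and $\mathbb E|\langle v|v'\rangle|^2=D$ give $\mathbb E\tau=1$ and $\operatorname{Var}\tau\le1/D$. Since $\mathbb E_\phi\alpha=\tau$, the event $\tau<1/2$ contributes at most $2/D$ to $\mathbb EJ$.

On the complementary event, the minimum is at most
$$2\min(\sqrt{\alpha\beta},\alpha\beta)\le2(\alpha\beta)^p,\qquad p=\tfrac12+\kappa .$$
Put $\bar\alpha=k^{-1}\sum_i\sigma_\phi(v_i)$, and define $\bar\beta$ likewise. Averaging over the branch phases gives $\mathbb E_\theta\alpha^2\le2\bar\alpha^2$ and $\mathbb E_\theta\beta^2\le2\bar\beta^2$. By Cauchy–Schwarz and Jensen, $\mathbb E_\theta(\alpha\beta)^p\le2(\bar\alpha\bar\beta)^p$.

Given the $v_i$, the variables $\bar\alpha$ and $\bar\beta$ are independent. As in (C1), each has $p$th moment at most $k^{1-p}\mathbb E\sigma^p$. Therefore
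$$\mathbb EJ\le2/D+C/\omega^2=O(\omega^{-2}),$$
where we used $D\ge2^\eta\ge\omega^2$. Now apply (C2).

(c) Expand each controlled rotation according to the value of its control. For a fixed seed, the circuit becomes an isometry $\sum_i|c_i\rangle\otimes U_i$ with at most $k=2^t$ terms. Here the $U_i$ are orbital rotations and $\sum_i\|c_i\|^2=1$. For every input $\psi$,
$$\Big\|\sum_ic_i\langle Z|U_i|\psi\rangle\Big\|^2\le k\sum_i\|c_i\|^2\,|\langle Z|U_i|\psi\rangle|^2 .$$
The effects, summed over the ancilla outcomes, are thus at most $k$ times the summed effects of a $k$-branch measurement. Lemma 5(ii) gives $\mathbb EJ\le Ck^2\eta^{-1/4}$, and (C2) completes the proof. ∎

*Proof of Theorem 5.* **Lower bound.** Take $\psi_\pm=(\chi+e^{\pm\mathrm i\vartheta}\phi)/\sqrt2$ with $\sin\vartheta=3\varepsilon$. The targets are $e^{\pm\mathrm i\vartheta}/2$, at distance $3\varepsilon$. As above,
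$$(\sqrt{P_+}-\sqrt{P_-})^2\le2\sin^2\vartheta\,\min(\alpha,\beta).$$
Sum over outcomes, average over $\phi$, and apply Lemma 5(i).

**Upper bound.** Give branch $0$ weight $1/2$ and each of the other $k-1$ branches weight $1/(2(k-1))$. Give all branches independent uniform phases, and append $n$ empty spare modes.

Each branch $i\ge1$ applies an independent Haar rotation to the original $n$ modes. Branch $0$ moves the original modes into the spare ones, and then moves the reference modes into the original ones. Measure the spare and reference modes, and output zero if any is occupied. In branch $0$ only the component along $\chi$ survives this test. In the other branches only the component in $\mathcal H_\eta$ survives.

Next read the original modes one at a time. Suppose that $m$ particles remain in $n'$ unread modes. The conditional state in branch $0$ is a known Slater determinant. In that branch only, rotate the unread modes so that the next one is occupied with probability $m/n'$. If $0<m<n'$, this is done by mixing an occupied orbital with an empty one, and otherwise it holds already. Every outcome $Z$ then has amplitude of modulus $D^{-1/2}$ on $\chi$, with a known phase. Finally measure the control in the Fourier basis.

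The outcome $(b,Z)$ has effect $|\bar v\rangle\langle\bar v|/(kD)$, where
$$\bar v=\frac{e^{\mathrm i\theta}\chi+\tilde v}{\sqrt2},\qquad\tilde v=\frac1{\sqrt{k-1}}\sum_{i\ge1}v_i .$$
For fixed $(b,Z)$, the known phase $\theta$ is uniform, the $v_i$ are random Slater vectors, and all are independent. Equation (A1) therefore applies to any estimator that vanishes when the test fails.

With $f_\phi$ from Lemma 4, output
$$X=2e^{-\mathrm i\theta}\,\overline{\tilde f},\qquad\tilde f=\frac1{\sqrt{k-1}}\sum_{i\ge1}f_\phi(v_i).$$
Averaging over $\theta$ and using $\mathbb E[\tilde f\,\tilde v]=\phi$ gives $\mathbb E_\rho X=\langle\phi|\rho|\chi\rangle$. It also gives
$$\mathbb E_\rho|X|^2=2\,\mathbb E\big[(\langle\chi|\rho|\chi\rangle+\rho(\tilde v))\,|\tilde f|^2\big].$$

Three kinds of terms in $\rho(\tilde v)|\tilde f|^2$ survive the phase average.

- Terms $\rho(v_i)|f_\phi(v_j)|^2$ with $i\ne j$, together with the contribution of $\langle\chi|\rho|\chi\rangle$, total at most $A$.
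- Crossed terms on two distinct branches total at most $\langle\phi|\rho|\phi\rangle\le1$.
- Terms on a single branch total at most $kA/(k-1)\le2A$.

Hence $\mathbb E_\rho|X|^2\le6A+2$. The two values of $A$ in Lemma 4 give the two stated upper bounds. ∎
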